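# Flatness and Link Mismatch: A Complex Angle Sets the Learning Curve of Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Vardhan, Taheri and Mazumdar (2026) showed that the flattest interpolators of a bias-free two-layer homogeneous network generalize on Gaussian multi-index data, provided the link is uniformly within about $1/n$ of such a network. We determine what happens without this assumption. Let the link be a teacher network plus a decaying even function $g$, and let $\beta$ be the angle between the real axis and the first complex singularity of $g$ along rays. Suppose the singularities are poles and $\beta<\pi/4$. Then, for activations of degree $1\le c<2$ such as ReLU, *every* flattest interpolator of $n$ noiseless samples in dimension $d$ has population loss
$$(d/n)^{4\beta/\pi+o(1)},$$
down to a floor of $1/d$. Every exponent in $(0,1)$ occurs, and a kink in $g$ can force a logarithmic rate. When $n\asymp d$, an arbitrarily small constant mismatch reverses the relation between flatness and generalization: all flattest interpolators are bad, interpolators of the same width with polynomially small loss exist, and all of these are polynomially sharper. We also find the optimal exponent in this trade-off.

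## 1 Introduction

An overparameterized network can fit its training set in many ways. Flatness of the empirical loss is one of the oldest proposals for telling good fits from bad ones (Hochreiter and Schmidhuber, 1997). Rescaling the layers changes flatness without changing the predictor (Dinh et al., 2017). It is therefore natural to study the *flattest* interpolators, whose Hessian trace is within a constant factor of the least possible.

Vardhan et al. (2026) do this for bias-free two-layer networks of width $m$ with a $c$-homogeneous activation, trained on $n\asymp d$ Gaussian samples from a multi-index model. They describe bad interpolators that are $n^{c/(c+1)}$ times sharper than the flattest ones. They also bound the loss of flattest interpolators by a negative power of $n$. The second result assumes that the link is within $O(m^{-1/2}n^{-1/2-\epsilon_1})$ of a network of bounded total weight, uniformly on $\mathbb R^d$. Every network in the model is homogeneous, so the link must be almost exactly homogeneous.

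One might hope to remove this assumption. In high dimension, a bias-free network can imitate inhomogeneous functions of a few coordinates, because the other coordinates act as Gaussian biases (Berthier et al., 2023). This leads to our first question.

> **Q1:** *How fast do flattest interpolators learn a link that is not homogeneous?*

A slow rate could be due either to the architecture or to the preference for flatness. Our second question separates the two.

> **Q2:** *Do sharper interpolators of the same width do better, and how much sharper must they be?*

### 1.1 Main Contributions

Write the link as $\sigma^\star=h_0+g$, where $h_0$ is a teacher network and $g$ is a bounded even *mismatch*. Let $\beta\le\pi/4$ be the half-angle of the largest sector to which $g$ continues analytically along rays, and put $\tau=4\beta/\pi$.

**An angle determines the learning curve.** Our first result answers **Q1**.

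**Informal Theorem 1 (Thms. 1–3).** *Let $1\le c<2$ and $\tau<1$, and suppose the singularities of $g$ are poles. Every flattest interpolator has loss $(d/n)^\tau+1/d$, up to a factor $(n/d)^{o(1)}$. For other singularities the same upper bound holds, and its exponent cannot be improved. For a hat-shaped mismatch, every flattest interpolator has loss $\gtrsim\log^{-3}(n/d)$.*

The exponent does not depend on the activation, the width or the number of indices. The lower bounds hold for every $c\ge1$ that is not an even integer.

**Good interpolators cannot be flattest.** Our second result answers **Q2**.

**Informal Theorem 2 (Thm. 4, Cor. 1).** *In the setting with poles, let $\tau>0$ and $n\asymp d$. Every flattest interpolator has constant excess loss. Interpolators with loss $n^{-\tau+o(1)}$ exist, but each is at least $n^{(1-\tau)c/(c+1)-o(1)}$ times sharper than the flattest, even after optimal rescaling.*

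For example, train a ReLU network on the noiseless labels
$$y=\mathrm{ReLU}(t)+\frac{\Delta}{1+(t^2-1)^2},\qquad t=\langle\theta^\star,x\rangle,$$
with any fixed $\Delta>0$. Here $\tau=1/2$. For $n\le d^2$, flattest interpolators have loss about $\sqrt{d/n}$, while sharper ones reach about $1/\sqrt n$.

### 1.2 Comparison to Related Works

Our links violate the approximation assumption of Vardhan et al. (2026), so our results mark the limits of their theorem and do not contradict it. Their bounds hold for one network at a time, as they note. Ours hold simultaneously for all interpolators, with inner weights that may depend on the sample.

For bias-free ReLU networks, Wu and Su (2023) and Wen et al. (2023) show that the Hessian trace controls the path norm. This gives loss $\tilde O(d/n)$ for targets of bounded norm. We use the same comparison. However, the norm of our interpolators grows with $n/d$, and the main task is to find its growth rate.

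Berthier et al. (2023, Prop. 1) prove that bias-free networks with a generic activation approximate every Lipschitz single-index function as $m,d\to\infty$. Their statement gives no bound on the weights. For homogeneous activations we find the optimal exponent relating weight to accuracy. Further credits are in App. A.

**Organization.** Section 2 gives the setup. Sections 3 and 4 answer **Q1** and **Q2**. Section 5 sketches the proofs, Section 6 gives examples, and Section 7 concludes. Complete proofs are in Apps. B–D.

## 2 Setup

**Notation.** Put $\alpha=n/d$. Fix $A>1$, $Q\ge1$, $\delta\in(0,1)$ and a small $\epsilon>0$. Throughout,
$$C_0d\le n\le d^A,\qquad m\ge2n,\qquad d\ge d_0,$$
where $C_0$ is a large absolute constant. The number $d_0$, constants $C$, and constants hidden in $\lesssim$ may depend on the activation, the link, and $A,Q,\delta,\epsilon$. They never depend on $n,d,m$, and no logarithms are hidden. Each result in Sections 3 and 4 holds with probability at least $1-\delta$. We write $Z$ for a standard Gaussian, $\varphi$ for its density, and $\Sigma_b=\{z\in\mathbb C\setminus\{0\}:|\arg z|<b\}$.

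**Data, Model & Losses.** The features are $x\sim\mathcal N(0,I_d)$ and the labels are $y=\sigma^\star(v)$, where $v=\Theta^\star x\in\mathbb R^k$. The matrix $\Theta^\star$ has orthonormal rows, and $k$ is fixed. The network and its losses are
$$h(w,x)=\sum_{j=1}^m a_j\sigma(\langle\theta_j,x\rangle),\quad F_S(w)=\frac1{2n}\sum_{i=1}^n(h(w,x_i)-y_i)^2,\quad F(w)=\frac12\mathbb E(h(w,x)-y)^2.$$
Let $F^\star=\inf_wF(w)$. An interpolator is a $w$ with $F_S(w)=0$.

**Activations & Links.**

**Assumption 1 (Activation).** $\sigma(t)=c'|t|^c$ for $t\ge0$ and $\sigma(t)=c''|t|^c$ for $t<0$, where $c'+c''\ne0$ and $c\ge1$ is not an even integer.

The link is $\sigma^\star=h_0+g$. Here $h_0$ is a fixed bias-free network on $\mathbb R^k$ with activation $\sigma$, possibly zero. The mismatch $g$ is bounded, continuous, even and not identically zero. Evenness is needed for ReLU, where the odd part of every network is linear.

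**Definition 1 (Angle).** Let $\beta$ be the supremum of those $b\in(0,\pi/4]$ such that, for almost every $u\in\mathbb S^{k-1}$, the function $t\mapsto g(tu)$ on $(0,\infty)$ extends holomorphically to $\Sigma_b$. Set $\beta=0$ if there is no such $b$. Put
$$\tau=4\beta/\pi,\qquad \mathcal R=\alpha^{-\tau}+d^{-1}.$$

**Assumption 2 (Decay Inside the Sector).** For each $0<b<\beta$ there is a continuous function $G(z,v)$ on $\Sigma_b\times\mathbb R^k$ that is holomorphic in $z$, smooth in $v$, and equal to $g(zv)$ for $z>0$. The function $G$ and each of its $v$-derivatives are $O((1+\|v\|)^{-k-1})$, uniformly over $z\in\Sigma_b$ with $|z|=1$.

Both assumptions are in force throughout. Assumption 2 is empty when $\beta=0$. For $k=1$ it holds for every bounded even rational function that vanishes at infinity.

**Definition 2 (Poles).** We say that $g$ *has only poles* if $g(tu)=P(t,u)/q(tu)$ for $t>0$ and $u\in\mathbb S^{k-1}$. Here $q$ is a polynomial with no zeros on $\mathbb R^k$, and $P$ is continuous on $\Sigma_{\pi/4}\times\mathbb S^{k-1}$, holomorphic in $z$, and bounded by a polynomial in $|z|$.

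### 2.1 Flatness under Rescaling Symmetry

At an interpolator, $\operatorname{tr}\nabla^2F_S(w)=\frac1n\sum_i\|\nabla_wh(w,x_i)\|^2$. We set $\sigma'(0)=0$. This convention is immaterial, because our constructions can avoid zero pre-activations. Let $\Upsilon(w)$ be the infimum of the trace over the rescalings $(a_j,\theta_j)\mapsto(\lambda_j^{-c}a_j,\lambda_j\theta_j)$ with $\lambda_j>0$. Put
$$p=\frac{2c}{c+1},\qquad \Upsilon^\star=d^{\frac c{c+1}}m^{-\frac{c-1}{c+1}}.$$

**Lemma 1 (Vardhan et al., 2026).** *For a constant $C_c>0$,*
$$\Upsilon(w)=C_c\sum_j|a_j|^pB_1(\theta_j)^{\frac1{c+1}}B_2(\theta_j)^{\frac c{c+1}},$$
*where $B_1(\theta)=\frac1n\sum_i\sigma(\langle\theta,x_i\rangle)^2$ and $B_2(\theta)=\frac1n\sum_i\sigma'(\langle\theta,x_i\rangle)^2\|x_i\|^2$.*

Let $\Upsilon_{\min}$ be the infimum of $\Upsilon$ over interpolators of width $m$. We call an interpolator *flattest* if $\Upsilon(w)\le Q\Upsilon_{\min}$. This includes every exact minimizer of the trace.

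## 3 Flattest Interpolators Learn at a Rate Set by an Angle

We begin by bounding the least flatness.

**Proposition 1 (Least Flatness).** $\Upsilon_{\min}\lesssim\Upsilon^\star(\alpha^{1+\epsilon}\mathcal R)^{c/(c+1)}$.

A network this flat cannot approximate $g$ well, which gives our main lower bound.

**Theorem 1 (Lower Bound for All Flattest Interpolators).** *Let $\tau<1$.*

1. *If $g$ has only poles, every flattest interpolator satisfies $F(w)\gtrsim\alpha^{-\epsilon}\mathcal R$.*
2. *For general $g$, there are infinitely many integers $\alpha$ such that, for all large $d$ and $n=\alpha d$, every flattest interpolator satisfies $F(w)\ge\alpha^{-\tau-\epsilon}$.*

**Theorem 2 (Matching Upper Bound).** *If $c<2$, every flattest interpolator satisfies $F(w)\lesssim\alpha^\epsilon\mathcal R$.*

In the setting with poles, the best and the worst flattest interpolator therefore have the same exponent, and no tie-breaking rule improves it. Part 2 of Theorem 1 also shows that a polynomial rate requires analyticity along rays, so even a $C^\infty$ mismatch need not admit one. For a kink we have an explicit bound.

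**Theorem 3 (A Kink Forces a Logarithmic Rate).** *Let $k=1$ and $g(t)=\Delta(1-|t|)_+$ with $0<\Delta\le1$. With constants independent of $\Delta$, every interpolator satisfies*
$$F(w)\gtrsim\Delta^2\log^{-3}\frac{2+\Upsilon(w)/\Upsilon^\star}{\Delta},$$
*and every flattest interpolator satisfies $F(w)\gtrsim\Delta^2\log^{-3}(\alpha/\Delta)$.*

This link is uniformly within $\Delta$ of the teacher. The rate $n^{-1/2}$ of Vardhan et al. (2026) thus cannot extend to approximation errors above $n^{-1/4}\operatorname{polylog}(n)$.

## 4 Good Interpolators of Mismatched Links Are Not Flattest

We now determine how much sharpness a given accuracy requires.

**Theorem 4 (Optimal Trade-off).** *Suppose $g$ has only poles and $0<\tau<1$. Put $\gamma=\frac c{c+1}\cdot\frac{1-\tau}\tau$, and let $\epsilon<\gamma$.*

1. *Every interpolator satisfies $1+\Upsilon(w)/\Upsilon^\star\gtrsim F(w)^{-\gamma+\epsilon}$.*
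2. *Let $c<2$, and fix $\eta$ with $\max\{n^{-\tau},d^{-1}\}\le\eta\le\alpha^{-\tau}$. Some interpolator has $F(w)\lesssim n^\epsilon\eta$ and $\Upsilon(w)/\Upsilon^\star\lesssim n^\epsilon\eta^{-\gamma}$, with constants independent of $\eta$.*

**Corollary 1 (Reversal When $n\asymp d$).** *In the setting of Theorem 4, let $c<2$, and fix $\alpha\ge C_0$ and $s\in(0,\tau)$. Every flattest interpolator has $F(w)-F^\star\ge\kappa$ for some $\kappa>0$ independent of $d$ and $m$. Interpolators with $F(w)\le n^{-s}$ exist, and all of them satisfy*
$$\Upsilon(w)\gtrsim n^{s\gamma-\epsilon}\,\Upsilon_{\min}.$$

As $s\to\tau$ and then $\tau\to0$, the exponent $s\gamma$ tends to $c/(c+1)$. This is the exponent of the gap that Vardhan et al. (2026) obtain for *bad* interpolators.

## 5 Proof Sketches

**Proof Sketch of Thms. 1 and 2.** Flatness controls the path norm $N$. Average a network over the irrelevant coordinates. Each neuron becomes a Gaussian smoothing of $\sigma$, and $e^{-z^2/2}$ is bounded for $|\arg z|\le\pi/4$. Along each ray, the averaged network is therefore holomorphic in $\Sigma_{\pi/4}$ with size $O(N)$.

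Suppose it is within $\varepsilon$ of the link on the real axis, and $g$ has a pole at angle $\tau\pi/4$. The two-constants inequality of complex analysis then gives
$$\varepsilon^{1-\tau}N^\tau\gtrsim1.$$
A deconvolution in the Mellin transform shows that this is essentially attained.

An interpolator may also memorize what it does not approximate. A Riesz product on the irrelevant coordinates fits residuals of size $\varepsilon$ exactly, at cost $O(1+\varepsilon\sqrt\alpha)$. The norm of a flattest interpolator is thus at most about
$$\min_\varepsilon\left\{\varepsilon^{-(1-\tau)/\tau}+\varepsilon\sqrt\alpha\right\}\asymp\alpha^{(1-\tau)/2}.$$
At this norm, the first display forces a loss of at least about $\alpha^{-\tau}$. Uniform convergence gives a loss of at most about $N^2/\alpha=\alpha^{-\tau}$.

**Proof Sketch of Thm. 4.** Part 1 is the first display again. For part 2, we approximate $g$ more accurately than a flattest interpolator would, sample $n/2$ neurons from the approximation, and memorize the small residual.

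## 6 Examples

Each mismatch below satisfies Assumption 2. Multiplying it by a nonzero constant does not change $\tau$.

| Mismatch $g$ | First singularity | Exponent $\tau$ |
|---|---|---|
| $(1+(\lVert v\rVert^2-a)^2)^{-k}$, $a>0$ | $z^2=a+i$ | $\frac2\pi\operatorname{arccot}a$ |
| $\tanh(t+a)-\tanh(t-a)$, $a>\pi/2$ | $z=a+i\pi/2$ | $\frac4\pi\arctan\frac\pi{2a}$ |
| $e^{-(t-a)^2}+e^{-(t+a)^2}$ | none | $1$ |
| $(1-\lvert t\rvert)_+$ | $z=1$ | $0$ |

The first two families have only poles, and each realizes every exponent in $(0,1)$. In the second, the exponent is set by the biases of two tanh neurons.

## 7 Conclusion

For an inhomogeneous link, minimizing flatness favors memorization over accurate approximation beyond a certain precision. The angle of the link's first singularity fixes that precision, and hence the learning curve. Three cases remain open.

**Higher degrees.** Our upper bounds on the loss require $c<2$. For non-even $c>2$ we prove only the lower bounds.

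**Endpoints.** For $\tau=1$ we do not prove a matching lower bound. For $\tau=0$ we do not know whether the power of the logarithm in Theorem 3 is sharp.

**Label noise.** Our lower bounds need no noise. We have not determined the learning curve when both noise and mismatch are present.

## A Related Works

**Failures of flatness and of small norm.** Wen et al. (2023) construct non-generalizing flattest interpolators using biases. In their example other flattest interpolators do generalize. Ardeshir et al. (2023) show that minimum-norm interpolators of parity are not ridge functions and are statistically suboptimal.

**Memorization.** Bubeck et al. (2020) memorize approximately, using biases, with total weight $\tilde O(\sqrt{n/d})$ in our normalization. Lemma 6 is exact, bias-free and has no logarithmic loss, but it requires labels independent of the coordinates used. It combines a classical Riesz product with the second moment method. Reducing to $n$ neurons is standard (Bach, 2017).

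**Analyticity and approximation.** Reading a rate from a domain of analyticity goes back to Bernstein's theorem on polynomial approximation, whose converse we imitate in Lemma 8(b). See Trefethen (2020) for the stability of analytic continuation. Assumption 2 is a form of dilation analyticity (Aguilar and Combes, 1971). Inverting Laplace-type transforms through the Mellin transform follows McWhirter and Pike (1978).

**Norm-based generalization.** Lemma 7 is a bound of a known type (Srebro et al., 2010). We prove it because we need unbounded activations and losses that depend only on $n/d$. The proof uses Maurey's sampling argument, as in Barron (1993) and Schapire et al. (1998).

## B Preliminaries

The lemmas of this section are proved in App. D.

### B.1 Flatness and Path Norm

Let $N(w)=\sum_j|a_j|\|\theta_j\|^c$. A *mixture* is a finite signed measure $\mu$ on $\mathbb R^d$ with $N(\mu):=\int\|\theta\|^c\,d|\mu|<\infty$. Define
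$$h_\mu(x)=\int\sigma(\langle\theta,x\rangle)\,d\mu,\qquad W(\theta)=\Big(\frac1n\sum_i|\langle\theta,x_i\rangle|^{2c}\Big)^{1/2},\qquad \operatorname{cost}(\mu)=\int W\,d|\mu|.$$
For a network, $\operatorname{cost}(w)=\sum_j|a_j|W(\theta_j)$. If $\mu$ is deterministic, then $\mathbb E\operatorname{cost}(\mu)\lesssim N(\mu)$. Since $\sigma(t)+\sigma(-t)=(c'+c'')|t|^c$, we may build mixtures with the activation $|t|^c$ and lose only a constant factor.

**Lemma 2.** *With probability $1-o(1)$ as $d\to\infty$, the following hold.*

- *(a) Every width-$m$ network has $\Upsilon(w)\gtrsim\Upsilon^\star N(w)^p$. Every network has $N(w)\lesssim\operatorname{cost}(w)$.*
- *(b) A network with at most $3m/4$ neurons and cost $R$ can be rewritten with width $m$ so that $\Upsilon\lesssim\Upsilon^\star R^p$.*
- *(c) For every mixture, some network with at most $n$ neurons has the same values on the sample and no larger cost.*

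### B.2 Networks along Rays

For $u\in\mathbb S^{k-1}$ and $t>0$, put
$$H_u(t)=\mathbb E[h(w,x)\mid v=tu]-h_0(tu),\qquad \varepsilon(u)^2=\int_0^\infty|g(tu)-H_u(t)|^2t^{k-1}e^{-t^2/2}\,dt.$$
Jensen's inequality and polar coordinates give
$$F(w)\gtrsim\int_{\mathbb S^{k-1}}\varepsilon(u)^2\,du.\tag{1}$$

**Lemma 3.** *$H_u$ extends holomorphically to $\Sigma_{\pi/4}$, where $|H_u(z)|\lesssim(1+N(w))(1+|z|)^c$.*

**Lemma 4.** *Let $H$ be holomorphic on $\Sigma_{\pi/4}$ with $|H(z)|\le R(1+|z|)^J$ and*
$$\int_0^\infty|H(t)|^2(1+t)^{-2J}t^{k-1}e^{-t^2/2}\,dt\le\varepsilon^2.$$
*For $z=re^{i\pi s/4}$ with $0<|s|<1$,*
$$|H(z)|\le C(r)\,|s|^{-1/2}\varepsilon^{1-|s|}R^{|s|}.$$
*Here $C(r)$ depends only on $r,J,k$ and is locally bounded in $r>0$.*

### B.3 Approximation, Memorization and Generalization

Rotate coordinates so that $x=(v,x',x'')$, where the last two blocks have dimensions $d',d''\ge d/3$. Put $\varrho=\|x'\|/\sqrt{d'}$. For each fixed $q$, Gaussian concentration gives $\|\varrho^c-1\|_{L^q}\lesssim d^{-1/2}$.

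**Lemma 5 (Approximation).** *Let $0<\epsilon<\tau$ and $\Lambda\ge2$. There is a deterministic mixture $\mu$, using only the coordinates $(v,x')$, such that, uniformly in $\Lambda$ and for almost every $x$,*
$$N(\mu)\lesssim\Lambda^{(1-\tau+\epsilon)/2},\qquad |h_\mu(x)-\sigma^\star(v)|\lesssim\Lambda^{-(\tau-\epsilon)/2}\varrho^c+|\varrho^c-1|.$$

**Lemma 6 (Memorization).** *Let $r\in\mathbb R^n$ be independent of $(x_i'')_{i\le n}$. With probability at least $1-\delta$, some mixture satisfies $h_\mu(x_i)=r_i$ for all $i$ and*
$$\operatorname{cost}(\mu)\lesssim\|r\|_\infty+\|r\|_2/\sqrt d.$$

**Lemma 7 (Generalization).** *Let $c<2$ and fix $q\ge4$. Let $f$ and $R$ be deterministic with $\|f\|_{L^q}\le R$. With probability $1-o(1)$, every network with $N(w)\le R$ that agrees with $f$ on the sample satisfies*
$$\|h(w,\cdot)-f\|_{L^2}^2\lesssim R^2\alpha^{-1+3/q}.$$
*The constants do not depend on $f$ or $R$.*

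## C Main Proofs

Each proof uses finitely many probabilistic statements, and we divide $\delta$ among them.

### C.1 Least Flatness: Proof of Prop. 1

If $\tau>0$, assume $\epsilon<\tau$ and take $\mu$ from Lemma 5 with $\Lambda=\alpha$. If $\tau=0$, let $\mu$ represent $h_0$. The residuals $r_i=y_i-h_\mu(x_i)$ are independent of $(x_i'')_i$. By Markov's inequality, and because all $\varrho_i\le2$ with probability $1-o(1)$,
$$\operatorname{cost}(\mu)^2\lesssim\alpha^{1-\tau+\epsilon},\qquad\|r\|_2^2\lesssim n\alpha^\epsilon\mathcal R,\qquad\|r\|_\infty\lesssim1.$$
Add the mixture from Lemma 6. Since $\alpha\mathcal R\ge1$, the sum interpolates with squared cost $\lesssim\alpha^{1+\epsilon}\mathcal R$. Lemma 2(c) and 2(b) finish the proof. ∎

By Lemma 2(a), every flattest interpolator therefore satisfies
$$(1+N(w))^2\lesssim\alpha^{1+\epsilon}\mathcal R.\tag{2}$$
When $\tau=0$, the only property of $g$ used is a bound on $\|g\|_\infty$.

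### C.2 Loss of Networks with Small Norm

The next lemma does not involve the sample.

**Lemma 8.**

- *(a) If $g$ has only poles and $\tau<\tau'<1$, every network has $F(w)\gtrsim(1+N(w))^{-2\tau'/(1-\tau')}$.*
- *(b) Let $\tau<1$ and $\zeta=\epsilon(1-\tau)/2$. For infinitely many $j$, every network of any width and dimension with $N(w)\le2^{j(1-\tau+\zeta)}$ has $F(w)\ge4^{-j(\tau+\epsilon)}$.*
- *(c) If $\tau>0$, every network has $F(w)\gtrsim1/d$.*

**Proof of (a).** By Definition 1, there is a $u_0$ such that $P(z,u_0)/q(zu_0)$ has a pole $z_0\in\Sigma_{\pi\tau'/4}$, of order $l$ say. It is not real, and by reflection we may assume $\arg z_0>0$. Choose a closed disc around $z_0$, inside $\{0<\arg z<\pi\tau'/4\}$, that contains no other zero of $q(zu_0)$. Let $\mathcal C$ be its boundary. The integral
$$I(u)=\oint_{\mathcal C}(z-z_0)^{l-1}\frac{P(z,u)}{q(zu)}\,dz$$
is nonzero at $u_0$ and continuous near it. So $|I(u)|$ and $\min_{\mathcal C}|q(zu)|$ are bounded below on a neighborhood $U$ of $u_0$.

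Subtracting the holomorphic function $H_u$ from $P/q$ does not change $I(u)$. Hence, for $u\in U$, the function $H(z)=P(z,u)-q(zu)H_u(z)$ has modulus $\gtrsim1$ at some point of $\mathcal C$.

By Lemma 3, Lemma 4 applies to $H$ with a fixed $J$, with $R\lesssim1+N(w)$ and with $\varepsilon\lesssim\varepsilon(u)$. It gives $1\lesssim\varepsilon(u)^{1-s}(1+N(w))^s$ for some $s<\tau'$. Thus $\varepsilon(u)\gtrsim(1+N(w))^{-\tau'/(1-\tau')}$ on $U$. Now use (1).

**Proof of (b).** Suppose instead that a violating network exists for every large $j$, with associated functions $H_{j,u}$ and $\varepsilon_j(u)$. By (1), the sum $\sum_j4^{j(\tau+\epsilon-\zeta)}\varepsilon_j(u)^2$ is integrable in $u$. So for almost every $u$ we have $\varepsilon_j(u)\le C_u2^{-j(\tau+\epsilon-\zeta)}$.

Lemmas 3 and 4 give, at $z=re^{i\pi s/4}$,
$$|H_{j+1,u}(z)-H_{j,u}(z)|\le C_u(r)\,|s|^{-1/2}\,2^{-j(1+\epsilon)(s_0-|s|)},\qquad s_0=\frac{\tau+\epsilon-\zeta}{1+\epsilon}\in(\tau,1).$$
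The factor $|s|^{-1/2}$ is locally integrable in the plane. By the mean value inequality, $H_{j,u}$ therefore converges locally uniformly on $\Sigma_{\pi s_0/4}$. The limit is holomorphic and equals $g(tu)$ on the positive axis. This contradicts the definition of $\beta$.

**Proof of (c).** Let $e(x)=h(w,x)-\sigma^\star(v)$ and $\lambda=1+d^{-1/2}$. By homogeneity,
$$e(\lambda x)-\lambda^ce(x)=\lambda^cg(v)-g(\lambda v).$$
On the ball of radius $\lambda\sqrt d$, the density of $\lambda x$ relative to that of $x$ is at most $\lambda^{-d}\exp(d(\lambda^2-1)/2)\le3$. Hence
$$d\,F(w)\gtrsim d\,\mathbb E\big[(\lambda^cg(v)-g(\lambda v))^2\,\mathbf 1\{\|x\|^2\le d\}\big].$$
The function $g$ is smooth by Assumption 2. By Fatou's lemma, the lower limit of the right side as $d\to\infty$ is at least $\frac12\mathbb E(cg(v)-\langle v,\nabla g(v)\rangle)^2$. This is positive, since a bounded nonzero function is not $c$-homogeneous. ∎

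### C.3 The Learning Curve: Proofs of Thms. 1–3

**Proof of Thm. 1.** For part 1, if $\alpha^{-\tau}<1/d$, use Lemma 8(c). Otherwise (2), applied with a small $\epsilon'$, and Lemma 8(a) give
$$F(w)\gtrsim\alpha^{-(1-\tau+\epsilon')\tau'/(1-\tau')}.$$
This is at least $\alpha^{-\tau-\epsilon}$ when $\epsilon'$ and $\tau'-\tau$ are small enough.

For part 2, take $\alpha=4^j$ with $j$ from Lemma 8(b), and take $d\ge\alpha$ large. Apply (2) with $\zeta/2$ in place of $\epsilon$. For large $j$ it gives $N(w)\le2^{j(1-\tau+\zeta)}$, so Lemma 8(b) applies. ∎

**Proof of Thm. 2.** Apply (2) with $\epsilon/2$. Then apply Lemma 7 to $f(x)=\sigma^\star(v)$, with $R^2=C\alpha^{1+\epsilon/2}\mathcal R$ and $3/q\le\epsilon/2$. ∎

**Proof of Thm. 3.** The disc $|z-1|\le1/2$ lies in $\Sigma_{\pi/4}$. By Lemma 3 and Cauchy's estimates, the degree-$J$ Taylor polynomial of $H_1$ at $1$ has error $\lesssim(1+N(w))2^{-J}$ on $[3/4,5/4]$. On that interval, $g(t)$ equals $\frac\Delta2|t-1|$ plus an affine function.

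The Legendre polynomials satisfy
$$\int_{-1}^1|t|P_{2l}(t)\,dt=-\frac{P_{2l}(0)}{(2l-1)(l+1)},\qquad|P_{2l}(0)|\asymp l^{-1/2},\qquad\int_{-1}^1P_{2l}^2\asymp l^{-1}.$$
So the squared $L^2$ distance from $|t|$ to polynomials of degree $J$ is of order $\sum_{2l>J}l^{-4}\asymp J^{-3}$. By (1),
$$\sqrt{F(w)}\ge C^{-1}\Delta J^{-3/2}-C(1+N(w))2^{-J}.$$
Take $J$ to be a large multiple of $\log((2+N(w))/\Delta)$. Lemma 2(a) gives the first claim, and (2) gives the second. ∎

### C.4 The Trade-off: Proofs of Thm. 4 and Cor. 1

**Proof of Thm. 4.** Part 1 follows from Lemmas 2(a) and 8(a) with $\tau'$ close to $\tau$.

For part 2, put $\Lambda=\eta^{-1/\tau}\in[\alpha,n]$, and fix a small $\epsilon'$ and a large $q$. Since $\eta\ge1/d$, Lemma 5 gives a mixture with
$$N(\mu)\lesssim R:=n^{\epsilon'}\sqrt{\Lambda\eta},\qquad\|h_\mu-\sigma^\star\|_{L^q}\lesssim n^{\epsilon'}\sqrt\eta.$$

Sample $\lfloor n/2\rfloor$ neurons from the probability measure proportional to $\|\theta\|^c\,d|\mu|$. Normalize them, attach their signs, and take $N(\mu)$ times their average. By the Marcinkiewicz–Zygmund inequality, some outcome $h_1$ satisfies
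$$\|h_1-h_\mu\|_{L^q}\lesssim R/\sqrt n\le n^{\epsilon'}\sqrt\eta.$$
Fix this outcome. Its path norm is $N(\mu)$, so its cost is $\lesssim R$ by Markov's inequality.

The function $f=\sigma^\star-h_1$ depends only on $(v,x')$. By Markov's inequality, $\max_i|f(x_i)|\lesssim n^{\epsilon'+1/q}\sqrt\eta$. Lemmas 6 and 2 give a network $h_2$ with at most $n$ neurons that agrees with $f$ on the sample. Its cost and path norm are
$$\lesssim R':=n^{\epsilon'+1/q}\sqrt{\alpha\eta}\le n^{1/q}R.$$

The sum $h_1+h_2$ interpolates with at most $3m/4$ neurons. By Lemma 7, its loss is $\lesssim R'^2\alpha^{-1+3/q}\le n^{2\epsilon'+5/q}\eta$. By Lemma 2(b), it can be written with $\Upsilon\lesssim\Upsilon^\star(n^{1/q}R)^p$. Since $(\Lambda\eta)^{p/2}=\eta^{-\gamma}$, this proves the claim. ∎

**Proof of Cor. 1.** For fixed $\alpha$, Proposition 1 gives $\Upsilon_{\min}\lesssim\Upsilon^\star$, and Theorem 1 bounds the loss of flattest interpolators below by a constant. Theorem 4(2), with $\eta=n^{-\tau}$ and a slack smaller than $\tau-s$, gives an interpolator with loss at most $n^{-s}$. In particular $F^\star\to0$. Theorem 4(1) gives the sharpness bound. ∎

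## D Technical Tools and Missing Proofs

### D.1 Proof of Lem. 2

(a) For unit $\theta$, the sets $\{x:\langle\theta,x\rangle\ge1,\ \|x\|^2\ge d/2\}$ have probability at least $0.15$, and they form a class of VC dimension at most $d+1$. With probability $1-o(1)$, their empirical frequencies are uniformly within $O(\sqrt{d/n})$ of their probabilities. So each contains at least $n/10$ samples.

Apply this to $\theta$ and $-\theta$. It gives $B_1(\theta)\gtrsim1$, $B_2(\theta)\gtrsim d$ and $W(\theta)\gtrsim1$ for all unit $\theta$. Now use Lemma 1 and $\|a\|_p^p\ge m^{1-p}\|a\|_1^p$.

(b) With probability $1-o(1)$, all $\|x_i\|^2\le2d$. Then $B_1\lesssim W^2$, and $B_2\lesssim dW^{2(c-1)/c}$ by Jensen's inequality. Hence $\Upsilon\lesssim d^{c/(c+1)}\sum_jR_j^p$, where $R_j=|a_j|W(\theta_j)$.

Split neuron $j$ into $\max\{1,\lceil mR_j/(4R)\rceil\}$ equal copies. This uses at most $m$ neurons, each of cost at most $4R/m$. Split further to reach width $m$. The sum of the $p$-th powers of the costs is then at most $R(4R/m)^{p-1}$.

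(c) The mean of an integrable random vector lies in the convex hull of any set that carries its law. Apply this in $\mathbb R^{n+1}$ to the signed outputs of a neuron drawn from $|\mu|$, together with $W(\theta)$. We obtain a finite network with the same outputs and cost, whose neurons avoid any given $|\mu|$-null set. Minimizing its cost over the outer weights, with signs fixed, is a linear program with $n$ equality constraints. A basic optimal solution has at most $n$ nonzero weights. ∎

### D.2 Proofs of Lems. 3 and 4

**Proof of Lem. 3.** The function $f(z)=\int_0^\infty t^c\varphi(t-z)\,dt$ is entire. For $z\in\Sigma_{\pi/4}$ and $t\ge0$ we have $\operatorname{Re}(t+z)^2\ge t^2$, so $|\varphi(t+z)|\le\varphi(t)$. It follows that $|f(-z)|\le f(0)$. It also follows that
$$\Phi(z):=\int_0^z\varphi=\frac12-\int_0^\infty\varphi(z+t)\,dt$$
has modulus at most $1$ on the sector.

To bound $f(z)$, move the contour to the segment $[0,z]$ followed by the ray $z+[0,\infty)$. Integrating by parts on the segment gives
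$$f(z)=z^c\int_0^1cs^{c-1}\Phi((1-s)z)\,ds+\int_0^\infty(z+t)^c\varphi(t)\,dt.$$
Thus $|f(\pm z)|\lesssim(1+|z|)^c$ on $\Sigma_{\pi/4}$.

Given $v=tu$, a neuron's pre-activation has the law of $at+bZ$, where $|a|\le\|\theta\|$ and $0\le b\le\|\theta\|$. If $b>0$, its conditional mean is $b^c[c'f(at/b)+c''f(-at/b)]$. If $b=0$, it is $\sigma(a)t^c$. Both extend to the sector with modulus $\lesssim\|\theta\|^c(1+|z|)^c$. Sum over the neurons of $h$ and $h_0$. ∎

**Proof of Lem. 4.** By reflection, assume $s>0$. Put
$$D(z)=H(z)\,z^{(k-1)/2}(1+z)^{-J-k}e^{-z^2/4}.$$
Then $|D|\le CR$ on $\Sigma_{\pi/4}$ and $\int_0^\infty|D|^2\le\varepsilon^2$.

The map $z\mapsto z^4$ sends $\{0<\arg z<\pi/4\}$ to the upper half-plane. So the harmonic measure $\omega$ at $z$ gives the positive axis mass $1-s$, with density
$$\frac{4t^3r^4\sin\pi s}{\pi|t^4-z^4|^2}\le C(r)\frac{1-s}s.$$
For a bounded holomorphic function on the half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values (Garnett, 1981, Ch. II). Together with Jensen's inequality, this gives
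$$\log|D(z)|\le s\log(CR)+\int_0^\infty\log|D|\,d\omega\le s\log(CR)+\frac{1-s}2\log\frac{C(r)\varepsilon^2}s.$$
Exponentiate and divide by the factors multiplying $H$. ∎

### D.3 Proof of Lem. 5

Fix $b<\beta$ with $4b/\pi>\tau-\epsilon$, and put $\Omega=\frac2\pi\log\Lambda$. Write $\tilde f(s)=\int_0^\infty f(\xi)\xi^{s}\frac{d\xi}\xi$ for the Mellin transform, with $s=s_1+is_2$. Bounds in $s$ below are uniform over $-1/2\le s_1\le c+1$.

**Step 1: the kernel.** Let $K(t)=\mathbb E|t+Z|^c$ and $j=\lceil c/2\rceil$. Differentiating $\mathbb E|t+\lambda Z|^c=\lambda^cK(t/\lambda)$ at $\lambda=1$ and using the heat equation gives $K''=cK-tK'$. Hence
$$K^{(2l+2)}=(c-2l-t\partial_t)K^{(2l)}.\tag{3}$$
Put $c_0=c-2j+2\in(0,2)$. Then $K^{(2j-2)}$ is a positive multiple of $\mathbb E|t+Z|^{c_0}$, and $|t|^{c_0}$ is a positive multiple of $\int_0^\infty(1-\cos t\xi)\xi^{-1-c_0}d\xi$. Therefore
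$$K^{(2j)}(t)=\int_0^\infty\cos(t\xi)E(\xi)\frac{d\xi}\xi,\qquad E(\xi)=C\xi^{2j-c}e^{-\xi^2/2}.$$
The transform $\tilde E(s)$ is a positive multiple of $2^{s/2}\Gamma(\frac{s+2j-c}2)$. So $1/\tilde E$ is entire, and Stirling's formula gives
$$|1/\tilde E(s)|\lesssim(1+|s_2|)e^{\pi|s_2|/4}.\tag{4}$$

**Step 2: the target.** Since $g$ is even, Fourier inversion in polar coordinates gives
$$g(v)=\int_{\mathbb S^{k-1}}\int_0^\infty\cos(\xi\langle u,v\rangle)\chi_u(\xi)\frac{d\xi}\xi\,du,\qquad\chi_u(\xi)=(2\pi)^{-k}\int G(1/\xi,v)e^{-i\langle u,v\rangle}dv.$$
Uniqueness of analytic continuation gives $G(rz,v)=G(z,rv)$ for $r>0$. By Assumption 2, $\chi_u$ is holomorphic on a sector wider than $\Sigma_b$.

For $\xi=re^{i\phi}$, the value $\chi_u(\xi)$ is $(r/2\pi)^k$ times the Fourier transform of $G(e^{-i\phi},\cdot)$ at $ru$. All derivatives of this function are uniformly integrable, so $|\chi_u(\xi)|\lesssim\min\{r,r^{-c-2}\}$ for $|\phi|\le b$. Rotating the Mellin contour to the angle $\pm b$ yields
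$$|\tilde\chi_u(s)|\lesssim e^{-b|s_2|}.\tag{5}$$

**Step 3: deconvolution.** Let $\Pi(s)=\pi^{-1/2}\int_{-\Omega}^\Omega e^{(s-it)^2}dt$. This function is entire, and the same integral over $\mathbb R$ equals $1$. Hence
$$|\Pi(s)|\lesssim e^{-(|s_2|-\Omega)_+^2},\qquad|1-\Pi(s)|\lesssim e^{-(\Omega-|s_2|)_+^2}.$$
Define the real function
$$\rho_u(\lambda)=\frac1{2\pi i}\int_{s_1=0}\frac{\tilde\chi_u(s)\Pi(s)}{\tilde E(s)}\lambda^{-s}\,ds.$$
Shift the line to $s_1=-1/2$ or $s_1=c+1$ and use (4) and (5). For $0\le l\le j$ this gives
$$|(\lambda\partial_\lambda)^l\rho_u(\lambda)|\lesssim(1+\Omega)^Ce^{(\pi/4-b)\Omega}\min\{\lambda^{1/2},\lambda^{-c-1}\}.\tag{6}$$

The function $\chi_u(\xi)-\int E(\xi/\lambda)\rho_u(\lambda)\frac{d\lambda}\lambda$ has Mellin transform $(1-\Pi)\tilde\chi_u$. Invert it and shift to $s_1=\pm1/2$. By (5), the function is $O(e^{-b\Omega}\min\{\xi^{1/2},\xi^{-1/2}\})$. Consequently
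$$g_\Omega(v):=\int_{\mathbb S^{k-1}}\int_0^\infty K^{(2j)}(\lambda\langle u,v\rangle)\rho_u(\lambda)\frac{d\lambda}\lambda\,du$$
satisfies $\|g-g_\Omega\|_\infty\lesssim e^{-b\Omega}\le\Lambda^{-(\tau-\epsilon)/2}$.

Now use (3) and integrate by parts $j$ times in $\log\lambda$. The boundary terms vanish by (6). This replaces $K^{(2j)}$ by $K$, and $\rho_u$ by $\prod_{l<j}(c-2l+\lambda\partial_\lambda)\rho_u$. So there is a signed measure $\nu$ on $\mathbb R^k$ with
$$g_\Omega(v)=\int K(\langle\omega,v\rangle)\,d\nu(\omega),\qquad\int(1+\|\omega\|)^c\,d|\nu|\lesssim(1+\Omega)^Ce^{(\pi/4-b)\Omega}\lesssim\Lambda^{(1-\tau+\epsilon)/2}.$$

**Step 4: the network.** Use the neurons $\theta=(\omega,\xi/\sqrt{d'},0)$ with activation $|t|^c$, where $\omega$ is integrated against $\nu$ and $\xi\sim\mathcal N(0,I_{d'})$. This mixture has the required norm and computes $\varrho^cg_\Omega(v/\varrho)$.

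By Assumption 2, $cg(v)-\langle v,\nabla g(v)\rangle$ is bounded. Differentiating in $\varrho$ then gives $|\varrho^cg(v/\varrho)-g(v)|\lesssim|\varrho^c-1|$. Adding the neurons of $h_0$ completes the proof. ∎

### D.4 Proof of Lem. 6

Condition on $r$, and assume $r\ne0$. Write $z_i=x_i''$ and $D=d''$. All neurons will use only this block, with activation $|t|^c$. Fix an even integer $J\ge2A+2$.

On $[-1,1]$ with weight $\varphi$, take the component of $|t|^c$ orthogonal to polynomials of degree less than $J$. It is nonzero because $c$ is not even. Extend it by zero and scale it to a function $\psi$ with $|\psi|\le1$. Then $\kappa:=\mathbb E|Z|^c\psi(Z)>0$, and the Hermite coefficients of $\psi$ below degree $J$ vanish. For standard Gaussians $Z,Z'$ with correlation $\rho$, the function $\Xi(\rho)=\mathbb E\psi(Z)\psi(Z')$ thus satisfies $|\Xi(\rho)|\le|\rho|^J$.

**Step 1: a Riesz product.** Put
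$$L=\|r\|_\infty+\sqrt{8/D}\,\|r\|_2,\qquad s_i=r_i/L,\qquad\psi_i(\theta)=\psi(\langle\theta,z_i\rangle),\qquad P=\prod_i(1+s_i\psi_i)\ge0.$$
Let $\mu_1=(L/\kappa)(P-1)\,d\theta$, where $d\theta$ is the uniform probability measure on $\mathbb S^{D-1}$.

For fixed $\theta$, $P$ is a probability density for the sample. Under it, the $\langle\theta,z_i\rangle$ are independent with densities at most $2\varphi$. Hence $\mathbb E[(P+1)W(\theta)]\lesssim1$, and $\mathbb E\operatorname{cost}(\mu_1)\lesssim L$.

Let $P_i$ be the product with factor $i$ omitted. Then $h_{\mu_1}(x_i)=(r_iU_i+LV_i)/\kappa$, where
$$U_i=\int|\langle\theta,z_i\rangle|^c\psi_i\,d\theta,\qquad V_i=\int|\langle\theta,z_i\rangle|^c(1+s_i\psi_i)(P_i-1)\,d\theta.$$
Let $\rho$ be the inner product of two independent uniform unit vectors. We have $\mathbb EU_i=\kappa$. Expanding $|t|^c\psi(t)$ in Hermite polynomials and using $\mathbb E\rho=0$ gives $\operatorname{Var}U_i\lesssim\mathbb E\rho^2=1/D$.

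The density of $\rho$ is at most $C\sqrt De^{-D\rho^2/4}$, and $\|s\|_2^2\le D/8$. By independence of the samples,
$$\mathbb EV_i^2\lesssim\mathbb E_\rho\Big|\prod_{l\ne i}(1+s_l^2\Xi(\rho))-1\Big|\le\mathbb E_\rho\big[D|\rho|^Je^{D\rho^2/8}\big]\lesssim D^{1-J/2}.$$
So the errors $e_i=r_i-h_{\mu_1}(x_i)$ satisfy
$$\mathbb E\|e\|_2^2\lesssim\|r\|_2^2/D+nL^2D^{1-J/2}\lesssim L^2.$$

**Step 2: exact correction.** Let $\hat z_i=z_i/\|z_i\|$ and $M_{il}=\langle\hat z_i,\hat z_l\rangle^J$. Then $\mathbb E\|M-I\|_F^2\lesssim n^2D^{-J}=o(1)$. So with probability $1-o(1)$, we have $\|M-I\|\le1/2$ and $D/2\le\|z_i\|^2\le2D$ for all $i$.

Let $\mathrm{He}_J$ be the Hermite polynomial of unit norm. By (3),
$$\kappa':=\mathbb E|Z|^c\mathrm{He}_J(Z)=\frac{K^{(J)}(0)}{\sqrt{J!}}=\frac{c(c-2)\cdots(c-J+2)K(0)}{\sqrt{J!}}\ne0.$$
For $b\in\mathbb R^n$, give the neuron $\xi/\sqrt D$, with $\xi\sim\mathcal N(0,I_D)$, the weight $a(\xi)=\sum_lb_l\mathrm{He}_J(\langle\xi,\hat z_l\rangle)$. The resulting mixture $\mu_2$ has
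$$h_{\mu_2}(x_i)=\kappa'(\|z_i\|/\sqrt D)^c(Mb)_i.$$
We can make these outputs equal to $e_i$ with $\|b\|_2\lesssim\|e\|_2$. Since $\mathbb E_\xi a^2=b^\top Mb$ and $\mathbb E_\xi W(\xi/\sqrt D)^2\lesssim1$, Cauchy–Schwarz gives $\operatorname{cost}(\mu_2)\lesssim\|e\|_2$. By Markov's inequality, $\mu_1+\mu_2$ has the required cost. ∎

### D.5 Proof of Lem. 7

Scale so that $R=1$, and normalize the neurons so that $\sum_j|a_j|\le1$. Let $\mathbb P$ and $\mathbb P_n$ be the population and empirical measures. Put $L=\log\alpha$ and $T=4\sqrt L$.

**Step 1: a finite dictionary.** Let $\sigma_T$ be $\sigma$ with its argument clipped to $[-T,T]$. Since $c<2$, it is bounded by $CL$, it is $C\sqrt L$-Lipschitz, and
$$|\sigma(t)-\sigma_T(t)|\lesssim(|t|-T/2)_+^2.$$
Also $\mathbb E(|Z|-T/2)_+^2\le4\alpha^{-2}$.

Let $X$ be the data matrix, and fix a $1/\alpha$-net of $\mathbb S^{d-1}$ of size at most $(3\alpha)^d$. For fixed $\theta$, the quantity $\Psi(\theta)=\|(|X\theta|-T/2)_+\|_2$ is a $1$-Lipschitz function of a standard Gaussian vector, with mean at most $2\sqrt d$. Use Gaussian concentration, a union bound over the net, and $\|X\|\le3\sqrt n$. With probability $1-o(1)$, these give $\sup_\theta\Psi(\theta)^2\lesssim dL$.

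Replace $\sigma$ by $\sigma_T$ in $h=h(w,\cdot)$, and round each neuron to the net. The resulting function $\bar h$ satisfies
$$\int|h-\bar h|\,d(\mathbb P+\mathbb P_n)\lesssim L/\alpha.\tag{7}$$

**Step 2: one level at a time.** Let $s\in[\alpha^{-1/2},1]$ be a power of two. Let $\mathcal H_s$ consist of all averages of $\lceil CL^3/s^2\rceil$ terms, each equal to zero or to a signed clipped neuron from the net. This class is deterministic, and $\log|\mathcal H_s|\lesssim dL^4/s^2$.

Sample the terms according to the coefficients of $\bar h$. Hoeffding's inequality and Fubini's theorem give an $h'\in\mathcal H_s$ with $(\mathbb P+\mathbb P_n)(|h'-\bar h|>s/4)\le1/\alpha$. By (7),
$$(\mathbb P+\mathbb P_n)(|h'-h|>s/2)\lesssim L/(\alpha s).$$
By the multiplicative Chernoff bound and a union bound, with probability $1-o(1)$, all such $s$ and all $h'\in\mathcal H_s$ satisfy
$$\mathbb P(|h'-f|>s/2)\le2\,\mathbb P_n(|h'-f|>s/2)+CL^4/(\alpha s^2).$$
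Since $h=f$ on the sample, the last two displays give
$$\mathbb P(|h-f|>s)\lesssim L^4/(\alpha s^2).$$

**Step 3: summation.** Summing over the $O(L)$ levels bounds the contribution of $\{|h-f|\le1\}$ to $\|h-f\|_{L^2}^2$ by $CL^5/\alpha$. Since $\|h-f\|_{L^q}\lesssim1$, Hölder's inequality bounds the remaining contribution by $C(L^4/\alpha)^{1-2/q}$. Both are $\lesssim\alpha^{-1+3/q}$. ∎
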